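\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}
\title{\LARGE A Short Proof of a Corrected Convergence Bound for\\ Time-triggered Federated Learning with Model Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-triggered federated learning aggregates on a fixed clock, and pruning shortens the uploads that must meet this clock. Zhang, Deng and Mahmoodi base their pruning and bandwidth design on an upper bound for the summed squared gradient norms. That bound cannot be proved as printed: for every fixed value of its parameter $\xi$, it fails with two tiers, convex losses and no pruning. We give short proofs of two corrections, for fixed tiers, one local gradient step and learning rate $1/(2L)$, where $L$ is the smoothness constant. The first uses only part of the original assumptions and multiplies the error by a large factor that depends only on the number of tiers. No absolute factor suffices. The second keeps the original numerical constants, but uses the actual aggregation weights and adds a heterogeneity term. Both keep the original sample-size coefficients if smoothness refers to each user's summed loss and pruning affects only the point where the gradient is evaluated. For averaged losses or pruned uploads, these coefficients are replaced by one.
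\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stay with the users \cite{mcmahan}. A synchronous server waits for its slowest user, while an asynchronous server has to accept stale models \cite{xie}. Tiered schemes lie between the two. FedAT groups users by speed \cite{chai}, and TT-Fed lets the $m$-th tier report at every $m$-th tick of a common clock \cite{zhou}.

Zhang, Deng and Mahmoodi added model pruning to TT-Fed \cite{zhang}. Their main result, Theorem~1 of \cite{zhang}, bounds the summed squared gradient norms by the initial loss gap plus errors due to pruning and staleness. Its proof is deferred to a journal version \cite{journal}.

The usual route to such a bound is to telescope a one-round descent inequality \cite{ghadimi}. Ajalloeian and Stich do this for biased gradients \cite{ajalloeian}, and Khaled and Richt\'arik study gradients taken at compressed iterates \cite{khaled}. It is also known that unequal contributions from users can steer FL toward a different objective \cite{wang,fraboni}. The bound of \cite{zhang} has no term for this effect.

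We set out to give a simpler proof of that bound, but \emph{the printed statement is false, so we prove corrected statements instead}. The theorems concern fixed tiers, one local step and learning rate $1/(2L)$, under the two conventions specified in Section~III. The contributions are these:
\begin{enumerate}
\item We prove the bound with its error multiplied by a factor $C_M$ that depends only on the number of tiers $M$. For averaged losses or pruned uploads, its sample-size coefficients are also replaced by one. For $M\ge2$ the proof needs no round-by-round descent analysis, because the schedule gives a triangular system for the tier gradients. Three of the four staleness inequalities assumed in \cite{zhang} are not used.
\item We recover the printed numerical constants by one completion of a square, at the price of using the actual aggregation weights and adding a heterogeneity term. This part follows the standard biased-gradient argument.
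\item We give three exact counterexamples to the printed bound. One shows that a correcting factor must grow with $M$.
\end{enumerate}
We could not consult the theorem or the proof in \cite{journal}. Our counterexamples therefore address the statement in \cite{zhang}, and we make no line-by-line comparison with the journal proof.

Section II fixes the model, Section III states and proves the bounds, Section IV works out the counterexamples, and Section V concludes.

\section{System Model and Problem Formulation}

\subsection{Time-triggered FL Framework}
The users form fixed nonempty tiers $\mathcal S_1,\dots,\mathcal S_M$. User $u$ has $n_u\ge1$ samples and average loss $f_u$. Tier $m$ has $S_m$ users and $D_m$ samples. The tier losses and the global loss are
\begin{equation}
F_m=\sum_{u\in\mathcal S_m}\frac{n_u}{D_m}f_u,\qquad
F=\frac{\sum_m D_mF_m}{\sum_m D_m}.
\end{equation}

Tier $m$ is \emph{active} in round $k\ge1$ if $m\mid k$. It then reports the average $w^k_{\mathrm I,m}=\sum_{u\in\mathcal S_m}(n_u/D_m)\,w^k_{\mathrm L,u}$ of its local models. The aggregation weights are
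\begin{equation}
\alpha_m^k=\frac{\lfloor k/(M+1-m)\rfloor}{\sum_{j=1}^M\lfloor k/j\rfloor}.
\label{alpha}
\end{equation}
Put $a_m^k=\alpha_m^k$ if $m\mid k$ and $a_m^k=0$ otherwise, and let $A_k=\sum_m a_m^k\le1$. The global update of \cite{zhang} is then
\begin{equation}
w^k-w^{k-1}=\sum_{m=1}^M a_m^k\,\bigl(w^k_{\mathrm I,m}-w^{k-1}\bigr).
\label{global}
\end{equation}
For $k\ge M$ we have $\lfloor k/M\rfloor\ge k/(2M)$, and the denominator in Eq.~\eqref{alpha} is at most $kM$. Hence
\begin{equation}
\frac1{2M^2}\le\alpha_1^k\le\dots\le\alpha_M^k\qquad(k\ge M).
\label{mono}
\end{equation}

\subsection{Local Learning With Model Pruning}
A user of an active tier $m$ applies a binary mask $z_u^k$, with pruning ratio $\rho_{m,k}\in[0,1]$, to the last model it received. This gives $\widetilde w_u^k=w^{k-m}\odot z_u^k$. As in Eq.~(2) of \cite{zhang}, it then takes one gradient step:
\begin{equation}
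w^k_{\mathrm L,u}=y_u^k-\lambda\nabla f_u(\widetilde w_u^k),\qquad
y_u^k\in\{w^{k-m},\widetilde w_u^k\}.
\label{local}
\end{equation}
The pruned step is not written out in \cite{zhang}, so we allow both starting points. The masks may be random and adaptive.

\subsection{Problem Formulation}
Let $w^*$ minimize $F$, and put $\Delta=\E F(w^0)-F(w^*)$. We take $\E\|w^0\|^2<\infty$, so that all expectations below are finite. The goal is to bound $\sum_{k=1}^K\E\|\nabla F(w^k)\|^2$. We write $\rms{X}=(\E\|X\|^2)^{1/2}$, which is a norm.

\section{Convergence Analysis and Optimal Solution}

\subsection{Convergence Analysis}
The assumptions of \cite{zhang} are listed below, for all $k\ge1$ and $1\le m\le\min(k,M)$. The second and third come from \cite{zhou}.
\begin{enumerate}
\item \textbf{Smoothness.} Each user's loss has an $L$-Lipschitz gradient. The normalization of this loss is left open in \cite{zhang}, and we treat two conventions:
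\begin{itemize}
\item[(A)] The summed loss $n_uf_u$ is $L$-smooth and $y_u^k=w^{k-m}$. Put $s_m=S_m/D_m$.
\item[(B)] The average loss $f_u$ is $L$-smooth and $y_u^k$ is either starting point. Put $s_m=1$.
\end{itemize}
\item \textbf{Global staleness.}
\begin{gather}
\|w^{k-m}-w^{k-1}\|\le\varepsilon,\label{eps}\\
\langle w^{k-m}-w^{k-1},g\rangle\le\delta\|g\|^2,\quad g=\nabla F(w^{k-1}).\label{delta}
\end{gather}
\item \textbf{Local staleness.} For every user $u$,
\begin{gather*}
\|\nabla f_u(w^{k-m})\|\le\beta\|\nabla f_u(w^{k-1})\|,\\
\|\nabla f_u(w^{k-m})-\nabla f_u(w^{k-1})\|\le\phi.
\end{gather*}
\item \textbf{Pruning noise.} For $m\mid k$ and $u\in\mathcal S_m$,
\begin{equation*}
\E\|w^{k-m}-\widetilde w_u^k\|^2\le\rho_{m,k}D^2.
\end{equation*}
\end{enumerate}
In \cite{zhang}, the letter $D$ also denotes the total number of samples. Our theorems allow any $D$ satisfying Assumption~4, and in our examples the two meanings agree.

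After multiplication by $1-4L\delta>0$, Theorem~1 of \cite{zhang} asserts that
\begin{equation}
\frac{\xi(1-4L\delta)}{4L}\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le\Delta+\xi(\mathcal E_1+\mathcal E_2),
\label{printed}
\end{equation}
where
\begin{align}
\mathcal E_1&=\frac{3LD^2}{M}\sum_{k=1}^K\sum_{m=1}^M s_m^2\rho_{m,k}+KL\varepsilon^2,\label{E1}\\
\mathcal E_2&=\frac K{2M}\Bigl(3L\Omega_1+\frac{M-1}{LD^2}\Omega_2\Bigr),
\end{align}
$\Omega_1=\sum_m s_m^2\varepsilon^2$ and $\Omega_2=\sum_m\sum_{j\ne m}S_j^2\phi^2$. The printed bound always has $s_m=S_m/D_m$. In our theorems, $s_m$ is set by the convention.

The printed theorem specifies neither $\lambda$ nor the mean-value parameter $\xi$. If $\Delta>0$ and $\xi$ may be chosen after the run, Eq.~\eqref{printed} holds for any sequence of models once $\xi$ is small enough. A convergence statement needs $\xi K\to\infty$, and Section~IV shows that Eq.~\eqref{printed} then fails. We take $\lambda=1/(2L)$. A smaller learning rate is covered by enlarging $L$ to $1/(2\lambda)$.

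\textbf{Theorem 1:} Suppose that Assumptions 1 and 4 and Eq.~\eqref{eps} hold, in convention (A) or (B), with $\lambda=1/(2L)$. Let $N=\operatorname{lcm}(1,\dots,M)$. For all $K\ge1$ and $0<\xi\le1/(2N)$,
\begin{equation}
\frac{\xi}{4L}\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le\Delta+\xi\,C_M\,\mathcal E_1,
\label{main}
\end{equation}
where $C_1=1$ and $C_M=28(2^MM^2N)^2$ for $M\ge2$.

In convention (A), this implies Eq.~\eqref{printed} with $\mathcal E_1$ multiplied by $C_M$, and hence Eq.~\eqref{printed} itself when $M=1$. It needs neither Eq.~\eqref{delta}, nor Assumption~3, nor the term $\mathcal E_2$. The next theorem avoids the large factor by recording the heterogeneity
\begin{equation*}
\sigma_{m,k}=\rms{\nabla F_m(w^{k-1})-\nabla F(w^{k-1})}.
\end{equation*}

\textbf{Theorem 2:} Suppose that Assumptions 1, 2 and 4 hold, in convention (A) or (B), with $\lambda=1/(2L)$. For all $K\ge1$,
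\begin{equation}
\begin{aligned}
&\frac{1-4L\delta}{4L}\sum_{k=1}^KA_k\E\|\nabla F(w^{k-1})\|^2+\frac{\E\|\nabla F(w^K)\|^2}{2L}\\
&\quad\le\Delta+\sum_{k=1}^K\sum_{m=1}^Ma_m^k\Bigl(3LD^2s_m^2\rho_{m,k}+L\varepsilon^2\\
&\hspace{3.7cm}+\frac32Ls_m^2\varepsilon^2+\frac3L\sigma_{m,k}^2\Bigr).
\end{aligned}
\label{weighted}
\end{equation}

To compare constants, set $\sigma_{m,k}=0$ and formally replace each $a_m^k$ by $\xi/M$. The right side of Eq.~\eqref{weighted} becomes that of Eq.~\eqref{printed} without its $\Omega_2$ term.

\subsection{Proofs}
Put $p_{m,k}=s_mD\sqrt{\rho_{m,k}}$. In both conventions $s_m\le1$ and $F$ is $L$-smooth, so
\begin{equation}
F(x+d)-F(x)\le\langle\nabla F(x),d\rangle+\tfrac L2\|d\|^2.
\label{smooth}
\end{equation}
The choice $d=-\nabla F(x)/L$ gives
\begin{equation}
\|\nabla F(x)\|^2\le2L\bigl(F(x)-F(w^*)\bigr).
\label{gap}
\end{equation}
Both proofs treat staleness and pruning as a single perturbation.

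\textbf{Lemma 1:} Under the hypotheses of Theorem~1, let $m\mid k$, and let $i\ge0$ satisfy $|i-(k-m)|<M$. Then
\begin{gather*}
w^k_{\mathrm I,m}=w^{k-m}-\lambda\bigl(\nabla F_m(w^i)+e_m\bigr),\\
\rms{e_m}\le L(s_m\varepsilon+3p_{m,k}).
\end{gather*}

\begin{IEEEproof}
By Eq.~\eqref{local},
\begin{equation*}
e_m=\sum_{u\in\mathcal S_m}\frac{n_u}{D_m}\Bigl[\nabla f_u(\widetilde w_u^k)-\nabla f_u(w^i)+\frac{w^{k-m}-y_u^k}{\lambda}\Bigr].
\end{equation*}
By Eq.~\eqref{eps}, models fewer than $M$ rounds apart are within $\varepsilon$ of each other. Thus $\rms{\widetilde w_u^k-w^i}\le\varepsilon+D\sqrt{\rho_{m,k}}$. The weighted mean of the Lipschitz constants of the $\nabla f_u$ is at most $Ls_m$, so the gradient differences contribute at most $L(s_m\varepsilon+p_{m,k})$. The last term vanishes in (A) and contributes at most $2Lp_{m,k}$ in (B).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 1 for $M\ge2$]
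By Eq.~\eqref{eps} with $m=2$, every step has length at most $\varepsilon$. Let $t$ be a positive multiple of $N$ with $t+M\le K$. Put $G_m=\rms{\nabla F_m(w^t)}$, and let $q_t$ be the largest $p_{j,k}$ with $j\le M$ and $t<k\le t+M$.

In round $k=t+m$, where $1\le m\le M$, the active tiers are exactly the divisors of $m$. Eq.~\eqref{global} and Lemma~1 with $i=t$ give
\begin{align*}
\sum_{j\mid m}\alpha_j^k\nabla F_j(w^t)={}&\frac{w^{k-1}-w^k}{\lambda}\\
&+\sum_{j\mid m}\alpha_j^k\Bigl(\frac{w^{k-j}-w^{k-1}}{\lambda}-e_j\Bigr).
\end{align*}
The right side has $\rms{\cdot}$-norm at most $B=L(5\varepsilon+3q_t)$. Isolating the term $j=m$ and using Eq.~\eqref{mono}, we get
\begin{equation*}
G_m\le2M^2B+\sum_{j<m}G_j.
\end{equation*}
By induction, $G_m\le2^mM^2B$. Put $c=2^MM^2$. Since $F$ is a convex combination of the $F_m$, Cauchy--Schwarz gives
\begin{equation}
\E\|\nabla F(w^t)\|^2\le c^2B^2\le28c^2L^2(\varepsilon^2+3q_t^2).
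\label{anchor}
\end{equation}

Now assign each round $k\le K$ to the largest positive multiple $t$ of $N$ with $t+M\le k$, or to $t=0$ if there is none. Then $0<k-t<2N$. So each $t$ receives fewer than $2N$ rounds, and
\begin{equation*}
\|\nabla F(w^k)\|^2\le2\|\nabla F(w^t)\|^2+8N^2L^2\varepsilon^2.
\end{equation*}
Take expectations and sum, using Eq.~\eqref{gap} for $t=0$ and Eq.~\eqref{anchor} otherwise. The windows $(t,t+M]$ are disjoint, so $\sum_tq_t^2\le\sum_{k,m}p_{m,k}^2$. Therefore
\begin{align*}
\frac1{4L}\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le{}&2N\Delta+(14c^2+2N^2)KL\varepsilon^2\\
&+84Nc^2L\sum_{k,m}p_{m,k}^2.
\end{align*}
As $M\le N$, this is at most $2N\Delta+28N^2c^2\mathcal E_1$. Multiply by $\xi$.
\end{IEEEproof}

The next argument is the biased-gradient descent estimate (cf.\ \cite{ajalloeian}). As we recall it, the choice $\lambda=1/(2L)$ and this use of $\delta$ and $\varepsilon$ go back to the analysis in \cite{zhou}. We claim no novelty for them.

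\begin{IEEEproof}[Proof of Theorem 2]
Fix $k$ and let $g=\nabla F(w^{k-1})$. For an active tier $m$, Lemma~1 with $i=k-1$ gives
\begin{equation*}
d_m:=w^k_{\mathrm I,m}-w^{k-1}=(w^{k-m}-w^{k-1})-\frac{g+r_m}{2L},
\end{equation*}
where $\rms{r_m}\le3Lp_{m,k}+Ls_m\varepsilon+\sigma_{m,k}$. Cauchy--Schwarz with the weights $\frac34+\frac16+\frac1{12}=1$ yields
\begin{equation}
\frac{\E\|r_m\|^2}{4L}\le3Lp_{m,k}^2+\frac32Ls_m^2\varepsilon^2+\frac3L\sigma_{m,k}^2.
\label{r}
\end{equation}
By Assumption~2 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
\begin{align*}
&\langle g,d_m\rangle+\tfrac L2\|d_m\|^2\\
&\quad\le\delta\|g\|^2-\frac{\langle g,g+r_m\rangle}{2L}+L\varepsilon^2+\frac{\|g+r_m\|^2}{4L}\\
&\quad=-\frac{1-4L\delta}{4L}\|g\|^2+L\varepsilon^2+\frac{\|r_m\|^2}{4L}.
\end{align*}
Since $A_k\le1$, we have $\|\sum_ma_m^kd_m\|^2\le\sum_ma_m^k\|d_m\|^2$. Eqs.~\eqref{global} and \eqref{smooth} therefore give
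\begin{equation*}
F(w^k)-F(w^{k-1})\le\sum_ma_m^k\Bigl(\langle g,d_m\rangle+\tfrac L2\|d_m\|^2\Bigr).
\end{equation*}
Insert the preceding bound, take expectations using Eq.~\eqref{r}, and sum over $k$. Applying Eq.~\eqref{gap} at $w^K$ gives Eq.~\eqref{weighted}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 1 for $M=1$]
Here $a_1^k=1$ and $\sigma_{1,k}=0$, and Assumption~2 holds with $\delta=\varepsilon=0$. So Eq.~\eqref{weighted} gives $\frac1{4L}\sum_{k=1}^K\E\|\nabla F(w^k)\|^2\le\Delta+\mathcal E_1$. Multiply by $\xi\le1$.
\end{IEEEproof}

\textbf{Remark:} In (B), a user may mask its model again after the step, so that pruned weights stay zero. If Assumption~4 also bounds this second masking, $e_m$ gains a term of norm at most $2Lp_{m,k}$. Both theorems then hold with $5D/3$ in place of $D$.

\subsection{Consequence for the Optimal Solution}
The pruning ratios and bandwidths in \cite{zhang} are chosen to minimize a positive multiple of $\sum_{k,m}(S_m/D_m)^2\rho_{m,k}$, with the constants in the assumptions held fixed. In convention (A), this is the same as minimizing the right side of Eq.~\eqref{main}, so the correction leaves that design problem unchanged. In convention (B), Eq.~\eqref{main} leads to the objective $\sum_{k,m}\rho_{m,k}$ instead.

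\section{Numerical Counterexamples}
All three examples are exact computations with convex nonnegative losses, $L=1$, and $D$ equal to the number of samples. Each satisfies Assumptions 1--4 and $4L\delta<1$. The first two use one sample per user and no pruning. They therefore apply in both conventions and for any rule for handling masks.

\textbf{Example 1 (two tiers):} Let $M=2$, $0<\lambda\le\frac12$ and $w^0=0\in\mathbb R$. Tier 1 has 99 users with loss $h(w+2)$, where $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-\frac12$ otherwise. Tier 2 has one user with loss $\frac13(w-1)^2$. Thus $F_1'=1$ on $[-1,\infty)$, and $\Delta\le F(0)<2$.

In round $2t+1$ only tier 1 is active, with weight $\tau=t/(3t+1)\in[0,\frac13]$. In round $2t+2$ the weights are $\frac13$ and $\frac23$. If $x=w^{2t}\in[0,\frac14]$, then
\begin{equation*}
w^{2t+1}=x-\lambda\tau,\qquad w^{2t+2}=x+\frac\lambda9(1-3\tau-4x).
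\end{equation*}
The last point is a convex combination of $x$ and $(1-3\tau)/4$, so it is again in $[0,\frac14]$. The two steps have lengths $\lambda\tau$ and $\frac\lambda9(1+6\tau-4x)$, both at most $\frac16$. All iterates therefore lie in $[-\frac16,\frac14]$, where $\frac12\le|F_2'|\le\frac79$ and $F'>0.982$. The assumptions hold with
\begin{equation*}
\varepsilon=\tfrac16,\qquad\delta=0.17,\qquad\phi=\tfrac19,\qquad\beta=2.
\end{equation*}
The left side of Eq.~\eqref{printed} exceeds $0.08\cdot0.982^2\,\xi K>0.077\,\xi K$. The right side is at most
\begin{equation*}
2+\xi K\bigl(\tfrac52\varepsilon^2+\tfrac14\phi^2\bigr)<2+0.073\,\xi K.
\end{equation*}
Hence Eq.~\eqref{printed} fails whenever $\xi K\ge500$.

\textbf{Example 2 (no absolute factor suffices):} Let $M=2j$, $\lambda=\frac12$ and $w^0=0\in\mathbb R$. Tier $j$ has $M-1$ users with loss $\frac12(w-1)^2$. Every other tier has one user with loss $\frac12w^2$. Then $F'(w)=w-\frac12$ and
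\begin{equation}
w^k=(1-A_k)w^{k-1}+\tfrac12\sum_ma_m^kw^{k-m}+\tfrac12a_j^k,
\label{rec}
\end{equation}
so $0\le w^k\le1$. Put $Y=\frac12\sup_kw^k$ and $v_k=\max(w^k-Y,0)$. Then $\sup_kv_k=Y$, $v_0=0$ and
\begin{equation*}
v_k\le(1-A_k)v_{k-1}+\tfrac12a_j^k.
\end{equation*}
By Eq.~\eqref{alpha}, the last term is at most $1/M$, and it vanishes unless $j\mid k$. When $M\mid k$ we have $A_k\ge\alpha_M^k\ge1/H$, where $H=\sum_{m\le M}1/m$. Only one multiple of $j$ lies strictly between consecutive multiples of $M$. Hence $Y\le(1-1/H)Y+2/M$, which gives $0\le w^k\le\eta:=4H/M$.

Take $M$ so large that $\eta\le\frac1{32}$. Then $|F'(w^k)|\ge\frac14$, and we may take $\varepsilon=\phi=\eta$ and $\delta=\frac18$. To find $\beta$, note that $\alpha_j^j=0$, so $w^k=0$ for $k<M$. For $k\ge M$, Eqs.~\eqref{mono} and \eqref{rec} give $w^k\ge w^{k-1}/(4M^2)$. Thus $\beta=(4M^2)^M$ works.

The left side of Eq.~\eqref{printed} is at least $\xi K/128$, while
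\begin{equation*}
\mathcal E_1+\mathcal E_2\le\tfrac12(M+5)K\eta^2=O\bigl(K\log^2M/M\bigr).
\end{equation*}
Let $K\to\infty$ with $\xi$ fixed. Any factor on $\mathcal E_1+\mathcal E_2$ that makes Eq.~\eqref{printed} valid must be at least of order $M/\log^2M$.

\textbf{Example 3 (the coefficient in convention (B)):} Let $M=K=1$ and $\lambda=\frac12$. One user has $D$ identical samples with loss $\frac12\|w-w^*\|^2$, where $w^*=(D/2,D/2)$. Start at $w^0=w^*$, so that $\Delta=0$, and prune one coordinate in round 1 only. The assumptions hold with $\rho_{1,1}=\frac12$, $\delta=\frac18$, $\varepsilon=\phi=\frac1{10}$ and $\beta=1$.

Either starting point in Eq.~\eqref{local} gives $\|\nabla F(w^1)\|=D/4$. With the printed coefficient $S_1/D_1=1/D$, Eq.~\eqref{printed} would give $\xi D^2/128<2\xi$. For $D\ge16$ this is false for every $\xi>0$, even one chosen after the run. Letting $D\to\infty$ shows that Theorem~1 cannot in general keep $s_m=S_m/D_m$ in convention (B), whatever the factors $C_M$ are.

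\section{Conclusion}
The convergence bound of \cite{zhang} is false as printed. For fixed tiers, one local step and $\lambda=1/(2L)$, a short triangular argument proves it under fewer assumptions, with the error multiplied by $C_M$ and with $S_m/D_m$ replaced by one in convention (B). A descent argument gives the printed numerical constants once the actual weights and the heterogeneity are retained. The factor $C_M$ must grow with $M$. Our value is exponential and our lower bound is polynomial, and we have not determined the true rate.

\begin{thebibliography}{11}
\footnotesize
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{xie} C.~Xie, S.~Koyejo, and I.~Gupta, ``Asynchronous federated optimization,'' arXiv:1903.03934, 2019.
\bibitem{chai} Z.~Chai \emph{et al.}, ``FedAT: A high-performance and communication-efficient federated learning system with asynchronous tiers,'' in \emph{Proc. SC}, 2021.
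\bibitem{zhou} X.~Zhou, Y.~Deng, H.~Xia, S.~Wu, and M.~Bennis, ``Time-triggered federated learning over wireless networks,'' arXiv:2204.12426, 2022.
\bibitem{zhang} X.~Zhang, Y.~Deng, and T.~Mahmoodi, ``Joint model pruning and resource allocation for wireless time-triggered federated learning,'' arXiv:2408.01765, 2024.
\bibitem{journal} X.~Zhang, Y.~Deng, and T.~Mahmoodi, ``TT-Prune: Joint model pruning and resource allocation for communication-efficient time-triggered federated learning,'' arXiv:2511.04653, 2025.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{khaled} A.~Khaled and P.~Richt\'arik, ``Gradient descent with compressed iterates,'' arXiv:1909.04716, 2019.
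\bibitem{wang} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' arXiv:2007.07481, 2020.
\bibitem{fraboni} Y.~Fraboni, R.~Vidal, L.~Kameni, and M.~Lorenzi, ``A general theory for federated optimization with asynchronous and heterogeneous clients updates,'' arXiv:2206.10189, 2022.
\end{thebibliography}

\end{document}
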